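\documentclass[10pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{Equilibria in Social Network Games:\\
A Dichotomy for Agent Types Closed under Renaming of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simon and Apt proved that it is NP-complete to decide whether a social
network game has a pure Nash equilibrium. We strengthen this to a
dichotomy. Impose any restriction on the product sets, thresholds and
incoming weights of the individual agents that ignores the names of
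the products. Then either every admitted network has a Nash
equilibrium, or the problem remains NP-complete, in the strong sense.
The same holds for additive $\eps$-equilibria.

For Nash equilibria we also give a criterion that tells which
alternative holds. It applies, for instance, when sources with one
product are admitted and no agent has access to all products. Further,
we classify two families of equitable networks. Finally, we show that
a $\frac13$-equilibrium can always be found in polynomial time. For
every $\eps$ below both $\frac13$ and the payoff of the sources, it is
NP-hard to tell networks with a Nash equilibrium from networks with no
$\eps$-equilibrium, even with three products and at most two
neighbours per agent.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the threshold model of Apt and Markakis \cite{AM11} the agents are
the nodes of a weighted directed graph. Each of them has a set of
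available products, and a product becomes attractive once the
neighbours who use it carry enough weight. Simon and Apt \cite{SA12}
turned this model into a strategic game, in which an agent either
picks a product or abstains. Their main theorem states that the
existence of a pure Nash equilibrium in such a game is NP-complete to
decide.

The proof is a reduction from PARTITION. It uses four products, agents
with arbitrarily many neighbours and weights of unbounded precision.
On the positive side, the journal version \cite{SA15} shows that with
two products an equilibrium always exists.

\subsection{Motivation}

In a given application one usually knows what the agents look like.
They may have few neighbours, trust all of them equally, or have high
thresholds. We would like to know which assumptions of this kind make
the problem tractable.

Call the product set, the thresholds and the incoming weights of an
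agent its \emph{type}. Our main result (Theorem~\ref{thm:main})
concerns an arbitrary set of types that is closed under renaming the
products. If some network built from these types has no Nash
equilibrium, then the problem is NP-complete for the networks built
from them. So a single counterexample suffices to prove hardness. The
result extends to $\eps$-equilibria. It also comes with a gap: in the
negative instances a constant fraction of the agents always wants to
deviate.

We then determine which alternative holds in several cases.
Theorem~\ref{thm:criterion} reduces this question to two inequalities
on a single type, provided that the product sets are not too large.
Corollary~\ref{cor:equitable} treats the equitable networks, whose
complexity was raised as a question in \cite{SA12}, for every common
threshold and every bound on the number of neighbours.
Theorem~\ref{thm:plurality} treats agents who may take any product and
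follow the most popular one among their neighbours. For them hardness
starts at seven neighbours if there are three products, and at five if
there are more. Theorem~\ref{thm:approx} gives the exact accuracy at
which approximate equilibria become guaranteed.

\subsection{Related work}

The closest results are due to Apt, Simon and Wojtczak
\cite{ASW16,ASW22}. They study coordination games on directed graphs,
a variant without abstention, and prove by a reduction from 3-SAT that
the existence of a Nash equilibrium is NP-complete on unweighted
graphs. So strong NP-hardness for games of this kind is their result.
Their reduction, like that of \cite{SA12}, uses copies of one
particular game without equilibrium that can be switched off from
outside. We keep this idea. What is new is that we switch off an
unknown counterexample, and build the rest of the reduction, without
using any further types.

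Jiang and Safari \cite{JS10} classify graphical games of bounded
in-degree by their graphs, with the payoffs left unrestricted. Kosub
\cite{Kos08} classifies the existence of fixed points in Boolean
networks by the admitted local functions and graphs. In his setting
the linear functions form a class in which fixed points may be absent
and yet the problem is tractable. Theorem~\ref{thm:main} shows that,
unless P${}={}$NP, none of our classes behaves in this way. A similar
jump from trivial to NP-complete was found by Kratochv\'{\i}l,
Savick\'y and Tuza \cite{KST93} for satisfiability with a bounded
number of occurrences. They also derive gadgets from a minimal
negative instance.

Two further ingredients have earlier sources. Constraints that bound
the number of distinct values in a tuple are familiar from the
no-rainbow colouring problem, see \cite{BKM12}. The tree with back
edges in Section~\ref{sec:special} is modelled on constructions of
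digraphs with large out-degrees and no even cycle, see Thomassen
\cite{Tho85} and DeVos et al.\ \cite{DMMS12}.

\section{Preliminaries}

\subsection{Strategic games}

In a strategic game each player $i$ has a set $S_i$ of strategies and
a payoff function $p_i$ defined on the joint strategies $s$. Let
$\eps\ge0$. We say that $i$ is \bfe{$\eps$-content} in $s$ if
\[
p_i(s)\ge p_i(s'_i,s_{-i})-\eps \quad\text{for all } s'_i\in S_i,
\]
where $s_{-i}$ lists the strategies of the other players. We just say
\bfe{content} when $\eps$ is clear. An \bfe{$\eps$-equilibrium} is a
joint strategy in which everybody is $\eps$-content. For $\eps=0$ we
obtain the notions of a \bfe{best response} and of a \bfe{Nash
equilibrium}. All strategies are pure.

\subsection{Social networks}

Fix a finite or countably infinite set $\PP$ of \bfe{products}. A
\bfe{network} is based on a finite directed graph without self loops
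and parallel edges, whose nodes are called \bfe{agents}. If there is
an edge $j\to i$, then $j$ is a \bfe{neighbour} of $i$. We write
$N(i)$ for the set of neighbours of $i$, and call $i$ a \bfe{source}
if this set is empty. The network specifies
\begin{itemize}
\item a weight $w_{ji}\ge0$ for each edge $j\to i$, where
  $\sum_{j\in N(i)}w_{ji}\le1$,
\item a finite non-empty product set $P(i)\subseteq\PP$ for each agent
  $i$,
\item a threshold $\theta(i,t)\in(0,1]$ for each agent $i$ and each
  $t\in P(i)$.
\end{itemize}
All numbers are rational. A network is \bfe{over} $\QQ\subseteq\PP$ if
all its product sets are contained in $\QQ$. It is \bfe{equitable} if
$w_{ji}=1/|N(i)|$ for every edge $j\to i$. A \bfe{$t$-source} is a
source with the product set $\{t\}$.

The \bfe{type} of a source is its product set. The type of any other
agent $i$ consists of $P(i)$, the function $\theta(i,\cdot)$ and the
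multiset of the weights of the edges entering $i$. Permutations of
$\PP$ act on types and on networks by renaming the products. A set
$\Gamma$ of types is \bfe{neutral} if it is closed under this action.
A \bfe{$\Gamma$-network} is a network in which all agents have their
types in $\Gamma$. In decision problems about $\Gamma$-networks the
input is assumed to be such a network.

\subsection{Social network games}

We use the game defined in \cite{SA12}. Agent $i$ has the strategies
$P(i)\cup\{t_0\}$, where $t_0$ stands for abstaining and always yields
the payoff $0$. A source receives a fixed amount $c_0>0$ for any of
its products. Any other agent $i$ who plays a product $t$ receives
\[
p_i(s)=\sum_{j\in N(i):\,s_j=t}w_{ji}-\theta(i,t).
\]
By the equilibria of a network we mean those of this game. An
equilibrium is \bfe{non-trivial} if somebody plays a product in it.

For an agent who is not a source, a product played by none of its
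neighbours yields a negative payoff. Hence universal abstention is an
$\eps$-equilibrium if there are no sources, and also if $\eps\ge c_0$.
\emph{From now on $\eps$ is a rational number with $0\le\eps<c_0$.} A
source is then content iff it plays a product.

We rely on two published results.

\begin{theorem}[{\cite[Theorem 4]{SA15}}]\label{thm:two}
If some set of one or two products meets the product set of every
source of a network, then the network has a Nash equilibrium.
\end{theorem}

\begin{theorem}[{\cite[Section 2.1]{Fei98}}]\label{thm:feige}
There is $\gamma>0$ with the following property. Consider the CNF
formulas in which each clause has three literals and each variable
occurs in five clauses. It is NP-hard to distinguish the satisfiable
ones from those in which every assignment falsifies at least a
fraction $\gamma$ of the clauses.
\end{theorem}

\section{Nash equilibria: general case}
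\label{sec:general}

Call a set $\Gamma$ of types \bfe{$\eps$-hard} if there are a finite
$\Gamma'\subseteq\Gamma$ and $\delta>0$ such that, for
$\Gamma'$-networks of bounded in- and out-degree, it is NP-hard to
distinguish between the following two cases:
\begin{itemize}
\item the network has an $\eps$-equilibrium,
\item in every joint strategy at least a fraction $\delta$ of the
  agents is not $\eps$-content.
\end{itemize}
Only finitely many numbers occur in $\Gamma'$, so this implies
NP-hardness in the strong sense. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a neutral set of types. Then either
\begin{enumerate}[(i)]
\item every $\Gamma$-network has an $\eps$-equilibrium, or
\item $\Gamma$ is $\eps$-hard, and it is NP-complete to decide whether
  a $\Gamma$-network has an $\eps$-equilibrium, and also whether it
  has a non-trivial one.
\end{enumerate}
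\end{theorem}

The main theorem of \cite{SA12} corresponds to $\eps=0$ and the set of
all types. At the other extreme, $\Gamma$ may consist just of the
renamings of the types that occur in one network without equilibrium.
We first recall the network of this kind given in \cite{SA12}, adapted
to $\eps$-equilibria.

\begin{example}\label{exa:triangle}
Take products $a_0,a_1,a_2$ and agents $x_0,x_1,x_2$, with indices
modulo~3. Agent $x_i$ has the products $a_i$ and $a_{i+1}$, both with
threshold $\theta$. Its neighbours are an $a_{i+1}$-source, with
weight $w_1$, and $x_{i-1}$, with weight $w_2$. Assume that
$w_1>\theta+\eps$ and $w_2>w_1+\eps$.

In an $\eps$-equilibrium no $x_i$ abstains, because $a_{i+1}$ yields
more than $\eps$. Comparing the two remaining strategies, we get for
all $i$:
\begin{equation}\label{eq:ring}
\begin{minipage}{0.8\textwidth}
either $x_{i-1}$ plays $a_i$ and $x_i$ plays $a_i$,\\
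or $x_{i-1}$ plays $a_{i-1}$ and $x_i$ plays $a_{i+1}$.
\end{minipage}
\end{equation}
So $x_i$ plays $a_i$ iff $x_{i-1}$ does not play $a_{i-1}$. This
cannot hold around a cycle of length three. Hence there is no
$\eps$-equilibrium. \hfill$\Box$
\end{example}

An arbitrary counterexample need not look like this one, but it must
contain an agent who can be won over from one product to another. For
$I\subseteq N(i)$ put $w(I):=\sum_{j\in I}w_{ji}$. We call an agent
$i$ who is not a source, and also its type, \bfe{$\eps$-fickle} if
there are distinct $a,b\in P(i)$ and a partition of $N(i)$ into $I$
and $J$ such that
\begin{equation}\label{eq:fickle}
w(I)-\theta(i,a)>\eps
\qquad\text{and}\qquad
w(J)-\theta(i,b)>w(I)-\theta(i,a)+\eps .
\end{equation}

\begin{lemma}\label{lm:greedy}
A network without $\eps$-fickle agents has an $\eps$-equilibrium, and
one can be found in polynomial time.
\end{lemma}

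\begin{proof}
Let each source pick a product and let the others abstain. As long as
some abstaining agent has a product that yields more than $\eps$, let
it adopt this product. Nobody moves twice, so the process stops, and
then the sources and the abstaining agents are content.

Take any other agent $i$. Let $a$ be its product, $I$ the set of its
neighbours who play $a$ at the end, and $J:=N(i)\setminus I$. No agent
ever gave up a product, so the payoff $w(I)-\theta(i,a)$ exceeds
$\eps$. A product $b\ne a$ yields at most $w(J)-\theta(i,b)$. Since
$i$ is not $\eps$-fickle, this exceeds its payoff by at most $\eps$.
\end{proof}

A \bfe{pinned $\Gamma$-network} is a network in which each source has
a single product and all other agents have their types in $\Gamma$.
The types of its sources need not belong to $\Gamma$. Its \bfe{rank}
is the number of distinct products held by its sources. The next lemma
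is the core of the argument.

\begin{lemma}\label{lm:core}
Let $\Gamma$ be a neutral set that contains a source type with $r$
products, and let $\QQ\subseteq\PP$ be finite. Suppose that some
pinned $\Gamma$-network over $\QQ$ of rank at most $|\QQ|-r+1$ has no
$\eps$-equilibrium. Then $\Gamma$ is $\eps$-hard, by a reduction whose
instances are over $\QQ$ and have sources. If the given network has
rank three, then the positive instances have a Nash equilibrium.
\end{lemma}

In the following three lemmas we work under these assumptions. Among
the pinned $\Gamma$-networks over $\QQ$ without $\eps$-equilibrium fix
one, $\snet_0$, of the least rank $\kappa$. By Theorem~\ref{thm:two}
and the assumption,
\begin{equation}\label{eq:kappa}
3\le\kappa\le|\QQ|-r+1 .
\end{equation}
Let $M$ be the number of sources of $\snet_0$. By neutrality, every
$r$-element subset of $\QQ$ is a source type in $\Gamma$.

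We begin with a gadget that makes a free choice and cannot abstain.

\begin{lemma}\label{lm:choice}
For all distinct $a,b\in\QQ$ there is a $\Gamma$-network over $\QQ$
with an agent $h$ who plays a product in every $\eps$-equilibrium,
plays $a$ in some Nash equilibrium, and plays $b$ in another.
\end{lemma}

\begin{proof}
If $r\ge2$, take a source with $r$ products that include $a$ and $b$.

Suppose that $r=1$. By Lemma~\ref{lm:greedy} some agent of $\snet_0$
is $\eps$-fickle. After a renaming within $\QQ$ we obtain a type
$\tau\in\Gamma$ that satisfies \eqref{eq:fickle} for the given $a$ and
$b$. Let $d$ be its number of neighbours. Take a set $K$ of $d+1$
agents of type $\tau$, each having the other $d$ as neighbours. Add an
agent $h$ of type $\tau$. Its neighbours in $I$ are new $a$-sources
and its neighbours in $J$ are distinct members of $K$.

When the sources play $a$, this product yields more than $\eps$ to
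$h$. So $h$ abstains in no $\eps$-equilibrium. If all of $K$ abstains,
then the members of $K$ play best responses, and $a$ is a best
response of $h$. If all of $K$ plays $b$, then by \eqref{eq:fickle}
its members have positive payoffs and so play best responses, and $b$
is a best response of $h$.
\end{proof}

Since parallel edges are not allowed, we represent a variable by many
agents. Put $L:=|\QQ|\cdot M$. We use two kinds of \bfe{blocks}.
\begin{itemize}
\item For an $r$-element set $A\subseteq\QQ$, an \emph{$A$-block}
  consists of $L$ new sources with the product set $A$.
\item For distinct $a,b\in\QQ$, an \emph{$(a,b)$-block} consists of
  the agents $h$ of $L$ new copies of the network from
  Lemma~\ref{lm:choice}.
\end{itemize}
Let $t\in A$ in the first case and $t\in\{a,b\}$ in the second. The
agents created for the block have a Nash equilibrium in which all
members of the block play $t$. Selecting it is called \bfe{setting}
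the block to $t$.

Conversely, if the agents created for a block are content, then all
its members play products. So some product is played by at least $M$
of them. The first such product, in a fixed order of $\QQ$, is the
\bfe{value} of the block. The value of an $A$-block lies in $A$. The
value of an $(a,b)$-block may so far be any product.

The minimality of $\kappa$ lets us bound the number of distinct
values.

\begin{lemma}\label{lm:test}
To any $q$ blocks one can attach a \bfe{test}, that is, a set of new
agents over $\QQ$ with types in $\Gamma$ and with no edges leaving it,
so that the following holds.
\begin{enumerate}[(a)]
\item If the blocks are set to fewer than $\kappa$ distinct products,
  then the new agents can all be made content. If $\kappa=3$, they can
  all be given best responses.
\item If the agents created for the blocks and for the test are
  content, then the blocks have fewer than $\kappa$ distinct values.
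\end{enumerate}
The size of the test depends only on $q$, $\QQ$ and $\snet_0$.
\end{lemma}

\begin{proof}
Let $U$ be the union of the blocks. Consider each pair formed by a
permutation $\pi$ of $\QQ$ and an injective map $f$ from the sources
of $\snet_0$ to $U$. For this pair add a copy of the renamed network
$\pi\snet_0$ in which each source $j$ is replaced by the existing
agent $f(j)$. As $f$ is injective, no parallel edges arise. The new
agents have their types in $\Gamma$ by neutrality.

(a) The new agents of one copy face the same game as in the pinned
$\Gamma$-network obtained from $\pi\snet_0$ by giving each source $j$
the product played by $f(j)$. This network is over $\QQ$ and has rank
less than $\kappa$. So it has an $\eps$-equilibrium, and for
$\kappa=3$ it has a Nash equilibrium by Theorem~\ref{thm:two}. In
either case its sources play their products, so we can transfer the
equilibrium to the copy. Different copies do not influence each other.

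(b) Suppose that $\kappa$ distinct values occur. Choose $\pi$ that
maps the $\kappa$ products of the sources of $\snet_0$ onto these
values. Each value is played by at least $M$ members of $U$. So there
is an injective $f$ that sends, for each $t$, every $t$-source of
$\snet_0$ to an agent who plays $\pi(t)$. The strategies played in the
copy for $(\pi,f)$ then form an $\eps$-equilibrium of $\pi\snet_0$,
which has none.
\end{proof}

Tests treat all products alike. Together with the sources they can
nevertheless single out particular products.

\begin{lemma}\label{lm:restrict}
Let $B$ be a block and $Y\subseteq\QQ$ a set of one or two products.
By adding a bounded number of blocks and tests one can \bfe{restrict}
$B$ to $Y$, in the following sense.
\begin{enumerate}[(a)]
\item If $B$ is set to a product in $Y$, then the new blocks can be
  set so that each new test sees fewer than $\kappa$ products.
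\item If the agents created for $B$ and the new agents are content,
  then the value of $B$ lies in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $X$ with $Y\subseteq X\subseteq\QQ$ and $|X|=\kappa-1$ do the
following. Create an $A$-block for every $r$-element set
$A\subseteq\QQ$ that meets $X$, and attach one test to these blocks
together with $B$.

For (a), set each of these blocks to a product in $A\cap X$.

For (b), fix $X$ and let $Z$ be the set of values of the blocks in its
test. By Lemma~\ref{lm:test}, $|Z|\le\kappa-1$. So $\QQ\setminus Z$
has at least $r$ elements by \eqref{eq:kappa}. If there were a product
$t\in X\setminus Z$, we could choose an $r$-element set $A$ with
$t\in A\subseteq\QQ\setminus Z$. The value of the corresponding
$A$-block would lie in both $A$ and $Z$, which is impossible. Hence
$X\subseteq Z$, and so $Z=X$. Thus the value of $B$ belongs to every
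set $X$ considered. Since $|Y|\le\kappa-1<|\QQ|$, the intersection of
these sets is $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:core}]
Fix distinct products $a_0,\ldots,a_{\kappa-1}\in\QQ$. A
\emph{constant} $t$ is an $A$-block with $t\in A$, restricted to
$\{t\}$. We encode the truth values in three ways, called
\emph{sorts}:
\[
\begin{array}{c|ccc}
\text{sort} & 0 & 1 & 2\\ \hline
\text{false} & a_0 & a_1 & a_2\\
\text{true} & a_1 & a_2 & a_0
\end{array}
\]
A \emph{bit} of a given sort is an $(a,b)$-block restricted to
$\{a,b\}$, where $a$ and $b$ are the two products of this sort. The
constants $a$ and $b$ serve as bits of this sort with a fixed truth
value.

\emph{Not-all-equal constraints.} Take three bits, one of each sort.
Attach a test to them together with new constants
$a_3,\ldots,a_{\kappa-1}$. These blocks have $\kappa$ distinct values
iff the values of the three bits are $(a_0,a_1,a_2)$ or
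$(a_1,a_2,a_0)$. So the test expresses the constraint NAE, which says
that the three truth values are not all equal.

\emph{Variables.} Two bits of different sorts can be forced to have
opposite truth values. To this end we impose NAE on them twice, with
the constants true and false of the third sort. We represent a Boolean
variable $v$ by six bits $v^0,\ldots,v^5$, where $v^j$ has the sort
$j\bmod 3$ and, for $j<5$, is forced to be opposite to $v^{j+1}$. The
truth value of $v$ is that of $v^0$. For $j<3$ the bits $v^j$ and
$v^{j+3}$ are opposite, so both $v$ and $\neg v$ are available in each
sort. Hence NAE can be imposed on any three literals or truth values.

\emph{Clauses.} Let $\varphi$ be a formula as in
Theorem~\ref{thm:feige}, with $m$ clauses. Represent each variable as
above. For each clause $\ell_1\vee\ell_2\vee\ell_3$ represent a new
variable $y$ and impose
\[
\mathrm{NAE}(\ell_1,\ell_2,y)\quad\text{and}\quad
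\mathrm{NAE}(\neg y,\ell_3,\text{false}).
\]
Some truth value of $y$ satisfies both constraints iff the clause is
true.

The result is a $\Gamma$-network over $\QQ$. It has sources, and its
types come from a finite set that does not depend on $\varphi$. A
bounded number of agents is created for each variable and each clause.
Edges run only within these groups, and from the group of a variable
to the groups of its five clauses. So the degrees are bounded and
there are at most $cm$ agents, for a constant $c$. The construction
takes polynomial time.

Suppose that $\varphi$ is satisfiable. Extend a satisfying assignment
to the new variables so that all NAE constraints hold. Set the bits
and the constants accordingly, and set the remaining blocks by
Lemma~\ref{lm:restrict}(a). Every test then sees fewer than $\kappa$
products. By Lemma~\ref{lm:test}(a) we obtain an $\eps$-equilibrium.
If the network given in the statement has rank three, then $\kappa=3$
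and we obtain a Nash equilibrium.

Suppose now that every assignment falsifies at least $\gamma m$
clauses, and take any joint strategy. Declare $v$ true iff the value
of $v^0$ is defined and equals $a_1$. For a clause $C$ let $V_C$ be
the set of agents created for $C$ or for one of its variables. If all
of $V_C$ is content, then $C$ is true by Lemmas~\ref{lm:test}(b) and
\ref{lm:restrict}(b). Each agent lies in at most five of the sets
$V_C$, so at least $\gamma m/5$ agents are not content. We can take
$\delta:=\gamma/(5c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a $\Gamma$-network $\snet$ has no $\eps$-equilibrium.
Then it has a source. Let $\QQ$ be the set of products occurring in
$\snet$, and let $r$ be the least size of the product set of a source.
Choose $X\subseteq\QQ$ with $|X|=|\QQ|-r+1$. This set meets the
product set of every source, so we can shrink each of these sets to
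one element of $X$. We get a pinned $\Gamma$-network over $\QQ$ of
rank at most $|\QQ|-r+1$. Any $\eps$-equilibrium of it would be one of
$\snet$, so it has none. By Lemma~\ref{lm:core}, $\Gamma$ is
$\eps$-hard.

The instances of the reduction have sources, so all their
$\eps$-equilibria are non-trivial. Finally, both problems are in NP,
as a joint strategy can be checked by trying all unilateral
deviations.
\end{proof}

\section{Nash equilibria: special cases}
\label{sec:special}

Theorem~\ref{thm:main} does not say which alternative holds for a
given $\Gamma$. In this section we answer this for $\eps=0$ and
several families of types. We write \bfe{fickle} for $0$-fickle.

\begin{theorem}\label{thm:criterion}
Let $\Gamma$ be a neutral set that contains a source type with $r$
products. Assume that each non-source type in $\Gamma$ has at most
$|\PP|-r$ products, which is automatic if $\PP$ is infinite.
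\begin{enumerate}[(i)]
\item If no type in $\Gamma$ is fickle, then every $\Gamma$-network
  has a Nash equilibrium, and one can be found in polynomial time.
\item Otherwise $\Gamma$ is $0$-hard, and it is NP-complete to decide
  whether a $\Gamma$-network has a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lm:greedy}. For (ii) take a fickle
type with the product set $P$, and form $\QQ_0$ by adding one product
to $P$. Then $|\QQ_0|\ge3$. For distinct $a,b,z\in\QQ_0$ let
$\tau(a,b,z)$ be a renaming of this type that has the product set
$\QQ_0\setminus\{z\}$ and satisfies \eqref{eq:fickle} for $a$ and $b$.
Denote its thresholds by $\theta(\cdot)$, write
$J=\{j_1,\ldots,j_m\}$ and put
\[
\alpha:=w(I)-\theta(a),\qquad
\beta_l:=w(\{j_1,\ldots,j_l\})-\theta(b).
\]
Then $\beta_0<0<\alpha<\beta_m$. Fix $l$ with
$\beta_{l-1}\le\alpha<\beta_l$. In particular the weight of $j_l$ is
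positive. We build two components, each of which reads an input agent
$u$.

A \emph{relay} $R(a,b,z)$ is an agent of type $\tau(a,b,z)$. Its
neighbours in $I$ are $a$-sources, $j_1,\ldots,j_{l-1}$ are
$b$-sources, $j_l$ is $u$, and the remaining ones are $z$-sources. In
a Nash equilibrium the relay plays $b$ if $u$ does, since
$\beta_l>\alpha$. It plays $a$ if $u$ does, since $a$ then yields more
than $\alpha\ge\beta_{l-1}$.

A \emph{converter} $C(a,b,z)$ is also an agent of type $\tau(a,b,z)$
with $a$-sources in $I$. Its neighbours in $J$ are $m$ separate relays
$R(z,b,a)$, all with the input $u$. If $u$ plays $b$ or $z$, these
relays copy it. So in a Nash equilibrium the converter plays $b$ if
$u$ plays $b$, and plays $a$ if $u$ plays $z$.

Whatever $u$ does, both components can secure the payoff $\alpha>0$.
So in a Nash equilibrium each of them plays a product used by one of
its neighbours. This product differs from $z$, and it is $a$, $b$ or
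the strategy of $u$.

Now fix distinct $a_0,a_1,a_2\in\QQ_0$, with indices modulo 3. Stage
$i$ is a chain of components, each reading the previous one. It starts
with $C(a_{i+1},a_i,a_{i-1})$ and continues with one relay
$R(a_{i+1},a_i,z)$ for each $z\in\QQ_0\setminus\{a_0,a_1,a_2\}$. Let
$x_i$ be the last component of stage $i$, and let the converter of
stage $i$ read $x_{i-1}$.

Consider a Nash equilibrium of this network. If $x_i$ played a product
outside $\{a_i,a_{i+1}\}$, then so would every component in the chain
of stage $i$, and it would be the same product. But one of them lacks
this product. So each $x_i$ plays $a_i$ or $a_{i+1}$. The properties
of the components now give \eqref{eq:ring}, a contradiction.

We have obtained a pinned $\Gamma$-network of rank at most $|P|+1$
without a Nash equilibrium. It remains to apply Lemma~\ref{lm:core} to
a set $\QQ\supseteq\QQ_0$ of $|P|+r$ products.
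\end{proof}

\begin{corollary}\label{cor:equitable}
Let $|\PP|\ge3$, $d\ge1$ and $m:=\lfloor(d-1)/2\rfloor$. Consider the
equitable networks with at most $d$ neighbours per agent in which all
thresholds equal a given $\theta$. If $\theta\ge\frac{m}{2m+1}$, they
all have a Nash equilibrium. Otherwise its existence is NP-complete to
decide.
\end{corollary}

\begin{proof}
An agent with $e$ neighbours and at least two products is fickle iff
some integer $q$ satisfies $\theta<q/e$ and $2q+1\le e$. For $e\le d$
this implies $\theta<\frac{q}{2q+1}\le\frac{m}{2m+1}$. So the first
claim follows from Lemma~\ref{lm:greedy}. For the second, apply
Theorem~\ref{thm:criterion} to the sources with one product and the
agents with two products and $2m+1$ neighbours.
\end{proof}

We now turn to agents who have access to all products. Let $|\PP|=k$
be finite and fix $d\ge1$ and $0<\theta<1/d$. A \bfe{$(k,d)$-plurality
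network} is an equitable network with at most $d$ neighbours per agent
and all thresholds equal to $\theta$, in which each source has one
product and each other agent has all $k$. If some neighbour of an
agent plays a product, then its best responses are exactly the
products that are most frequent among its neighbours.

For $k\ge2$ an agent with three neighbours is fickle here. So the next
result shows that the bound on the product sets in
Theorem~\ref{thm:criterion} cannot be dropped.

\begin{theorem}\label{thm:plurality}
Every $(k,d)$-plurality network has a Nash equilibrium if $k\le2$, or
$d\le4$, or $k=3$ and $d\le6$. For all other pairs $(k,d)$ it is
NP-complete to decide whether such a network has one.
\end{theorem}

The main step is a counterexample with five neighbours. It rests on
the following observation. Call a set $T$ of ordered pairs of distinct
products \bfe{antisymmetric} if it never contains both $(a,b)$ and
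$(b,a)$.

\begin{lemma}\label{lm:pairs}
Let $T$ be a non-empty antisymmetric set of pairs over four products.
Then there is $(a,b)\in T$ for which one of the following holds, where
$c$ and $c'$ are the other two products:
\begin{enumerate}[(1)]
\item $(a,c),(a,c')\notin T$,
\item $(c,b),(c',b)\notin T$,
\item $(a,e),(f,b)\notin T$ for some $e,f\in\{c,c'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not, and view $T$ as a digraph on the four products. For each
arc $(a,b)$, the failure of (1) and (2) means that $a$ has out-degree
at least 2 and $b$ has in-degree at least 2. A vertex meets at most
three arcs, so no vertex has both an incoming and an outgoing arc.

Fix an arc $(a,b)$. As (3) fails, $a$ has out-degree 3 or $b$ has
in-degree 3. In the first case all other vertices have incoming arcs,
and hence no outgoing ones. So $b$ has in-degree 1, a contradiction.
The second case is symmetric.
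\end{proof}

\begin{lemma}\label{lm:five}
For $k\ge4$ and $d\ge5$ some $(k,d)$-plurality network has no Nash
equilibrium.
\end{lemma}

\begin{proof}
Fix four products. A \emph{switch} with the label $(a,b)$ is an agent
whose neighbours are two $a$-sources, two $b$-sources and one further
agent, its \emph{adviser}. In a Nash equilibrium it plays $a$ or $b$,
and it follows the adviser whenever the adviser plays one of these. We
call the switch \emph{true} if it plays $a$ and \emph{false} if it
plays $b$.

An \emph{$(a,b)$-literal} is a switch labelled $(a,b)$ or $(b,a)$,
which is read as true when it plays $a$. So in the second case the
literal and the switch have opposite truth values.

The neighbours of the adviser of a switch labelled $(a,b)$ are two
literals and some sources. They are chosen by one of three rules, in
the notation of Lemma~\ref{lm:pairs}. The last two columns list the
products that the adviser sees when the two literals agree.
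\[
\begin{array}{c|c|c|c|c}
\text{rule}&\text{literals}&\text{sources}&\text{both true}&\text{both false}\\ \hline
(1)&(a,c),\ (a,c')&a,b,b&a,a,a,b,b&a,b,b,c,c'\\
(2)&(c,b),\ (c',b)&a,a,b&a,a,b,c,c'&a,a,b,b,b\\
(3)&(a,e),\ (f,b)&a,b&a,a,b,f&a,b,b,e
\end{array}
\]
Under each rule the adviser plays $a$ if both literals are true, and
$b$ if both are false. So in a Nash equilibrium
\begin{equation}\label{eq:agree}
\text{each switch has the truth value of at least one of its two literals.}
\end{equation}

Let $T$ be a non-empty antisymmetric set. Apply Lemma~\ref{lm:pairs}
repeatedly, each time removing the pair found. This lists $T$ as
$\sigma_1,\ldots,\sigma_q$ and gives for each $\sigma_j$ a rule whose
two pairs lie outside $\{\sigma_j,\ldots,\sigma_q\}$. Fix such a list
and such rules for every $T$.

We now grow a tree of switches from a root with an arbitrary label.
Let $x$ be a switch and let $T$ be the set of labels on the path from
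the root to $x$, including both ends. Give $x$ a new adviser that
follows the rule fixed for $T$ and the label of $x$. For each of the
two pairs $\sigma$ of this rule provide a $\sigma$-literal as follows.
\begin{itemize}
\item If the reverse of $\sigma$ is in $T$, use a switch on the path
  that has this reversed label.
\item Otherwise use a new child of $x$, labelled $\sigma$.
\end{itemize}
The set of labels on each path thus stays antisymmetric. The two pairs
of a rule differ even as unordered pairs, so no parallel edges arise.
When we pass to a child, either $T$ grows, or $T$ stays the same and
the label moves to an earlier position in the list for $T$. Hence the
tree is finite, and we obtain a $(k,d)$-plurality network.

Suppose that it has a Nash equilibrium. Take a deepest switch $x$ such
that all switches on the path from the root to $x$ have the same truth
value. By \eqref{eq:agree} one of the literals of $x$ has this value
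too. By the choice of $x$ it is not a child of $x$. So it is a switch
on the path, read in reverse. But such a literal has the opposite
value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plurality}]
For $k\le2$ use Theorem~\ref{thm:two}. In the next two cases we start
by assigning to each source its product.

\emph{The case $d\le4$.} Apply the following two steps to unassigned
agents for as long as possible. If at least half of the neighbours of
an agent have been assigned the same product, assign it this product.
If all its neighbours have been assigned products, assign it a most
frequent one. Such a choice is a best response whatever happens later.
At the end give all remaining agents the same product $z$. Each of
them has a neighbour among the remaining agents, who plays $z$. Any
other product is played by fewer than half of its neighbours, so by at
most one. Hence $z$ is a best response.

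\emph{The case $k=3$, $d\le6$.} Let $\PP=\{a,b,c\}$. As long as
possible, assign $a$ to an unassigned agent at least half of whose
neighbours have been assigned $a$. These agents play best responses
whatever happens later. Give $b$ to all remaining agents. Then, as
long as one of them plays $b$ and sees $c$ more often than $b$, switch
it to $c$. In the end each remaining agent plays a product of
$\{b,c\}$ that it sees at least as often as the other one. Suppose
that it sees $a$ exactly $q$ times. Then $q\le2$, and at least $q+1$
of its neighbours play $b$ or $c$. So it sees its own product at least
$\lceil(q+1)/2\rceil\ge q$ times, and thus plays a best response.

\emph{The other cases.} The types allowed in $(k,d)$-plurality
networks form a neutral set. So by Theorem~\ref{thm:main} one network
without a Nash equilibrium suffices. For $k\ge4$ and $d\ge5$ it is
given by Lemma~\ref{lm:five}.

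For $k=3$ and $d\ge7$ let $\PP=\{a_0,a_1,a_2\}$ and take agents $x_i$
and $y_i$, with indices modulo 3. The only neighbour of $y_i$ is
$x_i$. The neighbours of $x_i$ are three $a_{i+1}$-sources, two
$a_i$-sources, $x_{i-1}$ and $y_{i-1}$. In a Nash equilibrium $x_i$
plays $a_i$ or $a_{i+1}$, and $y_i$ copies it. If $x_{i-1}$ plays
$a_i$, then $x_i$ sees $a_i$ four times. Otherwise it sees $a_{i+1}$
three times and each other product twice. So \eqref{eq:ring} holds,
which is impossible.
\end{proof}

\section{Approximate equilibria}
\label{sec:approx}

Finally, we ask how large $\eps$ must be for an $\eps$-equilibrium to
be guaranteed. The answer depends on a lower bound $\lambda$ on the
thresholds. The choice $\lambda=0$ admits all networks, and the
boundary is then $\eps=\frac13$.

\begin{theorem}\label{thm:approx}
Let $|\PP|\ge3$, $\lambda\ge0$ and $0\le\eps<c_0$. Consider the
networks in which all thresholds are at least $\lambda$.
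\begin{enumerate}[(i)]
\item If $2\lambda+3\eps\ge1$, then each of them has an
  $\eps$-equilibrium, and one can be found in polynomial time.
\item If $2\lambda+3\eps<1$, then for some $\delta>0$ it is NP-hard to
  distinguish those that have a Nash equilibrium from those in which
  every joint strategy leaves at least a fraction $\delta$ of the
  agents not $\eps$-content. This holds even with three products, at
  most two neighbours per agent and one common threshold.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The inequalities \eqref{eq:fickle} imply $w(I)>\lambda+\eps$ and
$w(J)>\lambda+2\eps$. Since $w(I)+w(J)\le1$, no agent is
$\eps$-fickle, and Lemma~\ref{lm:greedy} applies.

(ii) Choose a rational $\theta>\lambda$ with $2\theta+3\eps<1$, and
put $w_1:=(1+\theta)/3$ and $w_2:=(2-\theta)/3$. Then $w_1+w_2=1$ and
\[
w_1-\theta=w_2-w_1=\frac{1-2\theta}{3}>\eps .
\]
So the network of Example~\ref{exa:triangle} has no
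$\eps$-equilibrium. It is pinned and has rank three. Apply
Lemma~\ref{lm:core} with $r=1$, with $\QQ=\{a_0,a_1,a_2\}$ and with
$\Gamma$ the set of renamings of the types of this network.
\end{proof}

The numbers three and two in (ii) are optimal. With two products a
Nash equilibrium exists by Theorem~\ref{thm:two}. With at most one
neighbour per agent it exists by Lemma~\ref{lm:greedy}, because the
sets $I$ and $J$ in \eqref{eq:fickle} must both be non-empty.

\section{Concluding remarks}

We showed that the NP-completeness result of Simon and Apt holds for
every neutral set of types that admits a network without equilibrium.
The table lists the cases in which we located the boundary. It assumes
at least three products, and $d$ bounds the number of neighbours. The
first four rows concern Nash equilibria. In each row the problem is
NP-complete when the condition fails.

\begin{center}
\begin{tabular}{|l|l|}
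\hline
networks & equilibrium guaranteed iff\\
\hline
neutral $\Gamma$ as in Theorem~\ref{thm:criterion} & no type is fickle\\
equitable, common threshold $\theta$ &
  $\theta\ge m/(2m+1)$, $m=\lfloor(d-1)/2\rfloor$\\
plurality, three products & $d\le6$\\
plurality, four or more products & $d\le4$\\
thresholds $\ge\lambda$, $\eps$-equilibria, $\eps<c_0$ & $2\lambda+3\eps\ge1$\\
\hline
\end{tabular}
\end{center}

Our gadgets use renamed copies of a counterexample, and we do not know
whether Theorem~\ref{thm:main} holds without neutrality. Two further
questions remain open for an arbitrary finite neutral set of types.
One is whether an algorithm can tell which alternative of the theorem
holds. The other is whether, under the first alternative, an
equilibrium can always be found in polynomial time.

\begin{thebibliography}{99}

\bibitem{AM11}
K.~R. Apt and E.~Markakis.
Diffusion in social networks with competing products.
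In \emph{Proc.\ SAGT}, 2011.

\bibitem{ASW16}
K.~R. Apt, S.~Simon and D.~Wojtczak.
Coordination games on directed graphs.
In \emph{Proc.\ TARK 2015}. arXiv:1606.07517.

\bibitem{ASW22}
K.~R. Apt, S.~Simon and D.~Wojtczak.
Coordination games on weighted directed graphs.
\emph{Mathematics of Operations Research}, 47, 2022. arXiv:1910.02693.

\bibitem{BKM12}
M.~Bodirsky, J.~K\'ara and B.~Martin.
The complexity of surjective homomorphism problems---a survey.
\emph{Discrete Applied Mathematics}, 160, 2012.

\bibitem{DMMS12}
M.~DeVos, J.~McDonald, B.~Mohar and D.~Scheide.
Immersing complete digraphs.
\emph{European Journal of Combinatorics}, 33, 2012. arXiv:1109.3741.

\bibitem{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{JS10}
A.~X. Jiang and M.~Safari.
Pure Nash equilibria: complete characterization of hard and easy
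graphical games.
In \emph{Proc.\ AAMAS}, 2010. arXiv:1002.1363.

\bibitem{Kos08}
S.~Kosub.
Dichotomy results for fixed-point existence problems for Boolean
dynamical systems.
\emph{Mathematics in Computer Science}, 1, 2008. arXiv:0801.3802.

\bibitem{KST93}
J.~Kratochv\'{\i}l, P.~Savick\'y and Z.~Tuza.
One more occurrence of variables makes satisfiability jump from
trivial to NP-complete.
\emph{SIAM Journal on Computing}, 22(1):203--210, 1993.

\bibitem{SA12}
S.~Simon and K.~R. Apt.
Choosing products in social networks.
In \emph{Proc.\ WINE}, 2012. arXiv:1202.2209.

\bibitem{SA15}
S.~Simon and K.~R. Apt.
Social network games.
\emph{Journal of Logic and Computation}, 25(1):207--242, 2015.
Theorem numbers refer to arXiv:1211.5938.

\bibitem{Tho85}
C.~Thomassen.
Even cycles in directed graphs.
\emph{European Journal of Combinatorics}, 6:85--89, 1985.

\end{thebibliography}

\end{document}
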